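# One-Prior Bilateral Trade is 1/3 Efficient, but Not 1/2

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the independent priors of a buyer and a seller are both known, a Bayesian incentive-compatible, individually rational and budget-balanced mechanism can secure half of the first-best gains from trade. We study mechanisms that are given only the seller's prior and must work for every buyer prior. For regular sellers, we determine the optimal worst-case guarantee exactly: it is $\beta_{\rm reg}\approx0.5389$, the root of a dilogarithm equation. For arbitrary sellers, $1/3$ is achievable and nothing above $\bar\beta\approx0.3720$ is; we do not close this last gap. Both positive results extend to downward-closed matching markets with independent sellers, where the buyers may have any joint distribution independent of the sellers.

## 1 Introduction

In bilateral trade, a seller with private value $s\sim F_S$ meets a buyer with an independent private value $b\sim F_B$. A trade creates the surplus $b-s$, and the expected surplus of a mechanism is its *gains from trade* (GFT). The *first best* (FB) trades whenever $b\ge s$.

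Myerson and Satterthwaite [MS83] showed that the first best is generally out of reach under Bayesian incentive compatibility (BIC), interim individual rationality (IR) and budget balance. Liu, Qin, Ren and Wang [LQRW26] recently measured the loss: the best feasible mechanism always obtains $\frac12\mathrm{FB}$, and the constant is tight.

Their proof nearly dispenses with one of the two priors. They fix a multiplier $\alpha$ for the budget, apply a minimax swap, and greedily build an allocation from $F_S$ and $\alpha$ alone. This allocation satisfies their Lagrangian inequality for all buyer priors at once. The buyer's prior is needed only to choose, or mix, the multipliers that balance the budget. This suggests a question.

> How much of the first best can be guaranteed if the buyer's prior is never available?

The question arises whenever supply is well documented but demand is not, so that even the seller has no belief about the buyer. The standard mechanisms do not answer it. The random-offerer mechanism [DMSW22] needs both priors, since each trader optimizes against the other's. Letting the buyer make the offer needs only $F_S$, but has no constant guarantee, even for regular sellers.

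Our answer involves a single function. For $\beta\in(0,1)$, let $\rho\in(0,\beta)$ solve $\beta\ln(1/\rho)=1-\rho$, and put

$$
R(\beta):=\beta\int_\rho^1\frac{\ln(1/y)}{1-y}\,dy+\frac{\rho-\rho^2/2}{1-\beta}.
$$

The integral equals $\mathrm{Li}_2(1-\rho)$. The function $R$ is continuous and strictly increasing, and we define two constants by

$$
R(\beta_{\rm reg})=1,\qquad R(\bar\beta)=1-\bar\beta .
$$

Numerically, $\beta_{\rm reg}\approx0.5389$ (at $\rho\approx0.2474$) and $\bar\beta\approx0.3720$ (at $\rho\approx0.0856$).

**Theorem 1.1 (Main Result, informal).** *Consider mechanisms that depend only on $F_S$ and are BIC, IR and budget balanced for every $F_B$.*

1. *For every regular $F_S$, such a mechanism achieves $\mathrm{GFT}\ge\beta_{\rm reg}\,\mathrm{FB}$ for all $F_B$. No larger constant holds for all regular $F_S$.*
2. *For every $F_S$, such a mechanism achieves $\mathrm{GFT}\ge\frac13\mathrm{FB}$ for all $F_B$. No constant larger than $\bar\beta$ holds for all $F_S$.*

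Half efficiency therefore survives the loss of the buyer's prior when the seller is regular, and fails in general. In particular, the dependence on $F_B$ in [LQRW26] cannot be removed. Theorem 5.5 extends both guarantees to matching markets.

### 1.1 More Related Work

With all priors known, the factor $1/2$ extends to matching markets [BLWZ26, LQW26] and to additive multidimensional markets [BCWWX26]. The guarantee of random offering has risen from $1/8.23$ [DMSW22] through $1/3.15$ [Fei22] to $1/e$ [BWZ26].

A one-sided offer uses only the responder's prior. If that prior has a monotone hazard rate, the offer obtains $1/(e-1)$ of the first best [Fei22], improving on [BM16]. Adding a reserve to the buyer's offer is useful for welfare [DS26], but gives no constant for gains from trade [Bel26]. For welfare, Blumrosen and Dobzinski [BD21] obtain $1-1/e$ from the seller's prior alone, and [KPV22] studies the limits of such one-sided information.

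Several ideas below are borrowed. Choosing the smallest allocation that meets a target at each buyer value comes from [LQRW26]; see also [LQW26]. Ironing is due to Myerson [Mye81]. Reducing regular priors to piecewise linear revenue curves is familiar from auction theory, for example [AHNPY19]. The passage to matching markets follows the cap-monotone composition of [BRTW26, LQW26].

### 1.2 Technical Overview

Without $F_B$, a surplus at one buyer value cannot offset a deficit at another. Each buyer value must meet the efficiency target and the budget separately. We handle the two constraints in two stages.

1. **We reduce budget balance to a bound on the buyer's information rent.** Call a price lottery *safe* if some buyer value would earn a $\theta$ fraction of its optimal offering profit from it. Safe lotteries balance the budget provided the rent never exceeds $\theta$ times that profit. Our greedy algorithm picks the safe lottery that trades least often while meeting the target.

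2. **We bound the rent by convexity.** We write the buyer's profit curve as an average of *layers*, each of which starts with an atom that already attains the optimal profit. For regular sellers only one shape of layer matters, and its rent is $R(\beta)$. For general sellers, a charging argument bounds the rent of every layer by $7/11$ when $\beta=1/3$.

The upper bounds start from the constant-virtual-value seller, which [LQRW26, Section 6] considers and sets aside because it does not give their tight example.

## 2 Preliminaries

Values lie in $[0,1]$, and traders are risk neutral with quasi-linear utilities. A mechanism consists of a trade probability $x(s,b)$, a buyer payment $p_B(s,b)$ and a seller receipt $p_S(s,b)$. As in [LQRW26], BIC and interim IR are imposed at all values and reports in $[0,1]$. The mechanism is *strongly budget balanced* (SBB) if $p_B=p_S$ at every profile. We write

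$$
\mathrm{GFT}=\mathbb E[(b-s)x(s,b)],\qquad \mathrm{FB}=\mathbb E[(b-s)_+].
$$

**Definition 2.1 (One-Prior Mechanism).** A *one-prior mechanism for $F_S$ with guarantee $\beta$* is a single mechanism that, for every $F_B$, is BIC and IR, has $\mathbb E[p_B-p_S]\ge0$, and satisfies $\mathrm{GFT}\ge\beta\,\mathrm{FB}$.

The upper bounds use only this weak budget condition. The mechanisms we construct are SBB.

**Notation.** Write $F=F_S$ and let $c(u)=\inf\{s\in[0,1]:F(s)\ge u\}$. For $b\ge0$ and $u\in[0,1]$, put

$$
G_b(u)=\int_0^u(b-c(u'))\,du',\qquad \pi_b(u)=u\,(b-c(u)).
$$

These are the surplus and the buyer's profit when she buys from the cheapest $u$ fraction of sellers at the price $c(u)$. Their maxima are

$$
W(b)=G_b(F(b))=\int_0^bF(s)\,ds,\qquad \pi^*(b)=\max_u\pi_b(u).
$$

The function $G_b$ is concave, and $\pi_b$ is left-continuous and upper semicontinuous. If $\pi^*(b)=0$, then $F$ vanishes on $[0,b)$.

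We call $F$ *regular* if $u\,c(u)$ is convex. For a positive density $f$, this says that $s+F(s)/f(s)$ is nondecreasing. The definition also allows an atom at the lowest value.

## 3 From Mechanisms to Price Lotteries

To *post the quantile $u$*, give a seller who reports $s$ a uniform rank in $[F(s^-),F(s)]$, and trade at the price $c(u)$ exactly when the rank is below $u$. This is a take-it-or-leave-it offer with random tie-breaking, and it is accepted with probability $u$.

A *lottery* is a random quantile $X\in[0,1]$. For a family of lotteries $(X_b)$, put

$$
x_B(b)=\mathbb E X_b,\qquad U(b)=\int_0^bx_B(b')\,db'.
$$

We call $U$ the buyer's *rent*. The two constraints of interest are

$$
\mathbb E\,G_b(X_b)\ge\beta W(b),\tag{G}
$$

$$
\mathbb E\,\pi_b(X_b)\ge U(b).\tag{B}
$$

**Proposition 3.1.** *A one-prior mechanism with guarantee $\beta$ yields lotteries for which $x_B$ is nondecreasing and (G), (B) hold at every $b\in[0,1]$. Conversely, every Borel family with these properties yields an SBB one-prior mechanism with guarantee $\beta$, in which truth-telling is dominant for the seller.*

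The proof is in Appendix A.

## 4 From Budget Balance to a Greedy Algorithm

Proofs omitted from this section are in Appendix B.

### 4.1 Safe Lotteries

**Definition 4.1 (Safety).** A lottery $X$ is *$\theta$-safe* if $\mathbb E\,\pi_t(X)\ge\theta\pi^*(t)$ for some $t\ge0$. We call $t$ a *witness*.

**Lemma 4.1.** *Let $x_B$ be nondecreasing on $[0,\infty)$, and let $X_b$ be $\theta$-safe with witness $t$. Then (B) holds at $b$ provided*

$$
\int_0^t\min\{x_B(b'),x_B(b)\}\,db'\le\theta\pi^*(t).
$$

*In particular, $U(t)\le\theta\pi^*(t)$ suffices.*

*Proof.* By monotonicity, the integral is at least $U(b)+(t-b)x_B(b)$, whether $t\ge b$ or $t<b$. Hence $\mathbb E\pi_b(X_b)=\mathbb E\pi_t(X_b)-(t-b)x_B(b)\ge U(b)$. ∎

### 4.2 Ironing and Layers

Fix $t$ with $P:=\pi^*(t)>0$. The *normalized profit curve* is $m(u)=\pi_t(u)_+/P$ for $u\le1$, and $m(u)=0$ for $u>1$. Put $M(u)=\int_0^u m(u')\,du'/u'$. Then

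$$
G_b(u)=P\,M(u)-(t-b)u\qquad\text{for }u\le F(t).\tag{1}
$$

Let $\bar m$ be the least concave majorant of $m$ on $[0,\infty)$, and let $K=\{u>0:m(u)=\bar m(u)\}$.

**Definition 4.2 (Layer).** A *layer with base $a>0$* is a left-continuous function $m_a:[0,\infty)\to[0,1]$ such that $m_a(u)=u/a$ on $[0,a]$ and $m_a(u)/u$ is nonincreasing. We put $M_a(u)=\int_0^um_a(u')\,du'/u'$.

**Lemma 4.2.** *There are a probability measure $\nu$ on $K$ and layers $(m_a)_{a\in K}$ such that*

$$
\bar m(u)=\int\min\{u/a,1\}\,d\nu(a),\qquad m(u)=\int m_a(u)\,d\nu(a).
$$

For a layer and $q>a$, define the *reach* $r_a(q)$ as the smallest $u\ge q$ with

$$
\frac{q-a}{u-a}\,\bigl(1-m_a(u)\bigr)\le\frac4{11}.
$$

It exists because $m_a$ is upper semicontinuous, and it is at most $a+\frac{11}4(q-a)<3q$. Write $r=r_a(q)$ and $\lambda=(q-a)/(r-a)$. By minimality and left-continuity,

$$
\lambda=1\quad\text{or}\quad\lambda\,(1-m_a(r))=\tfrac4{11}.\tag{2}
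$$

Define

$$
\widehat M_a(q)=\begin{cases}q/a,&q\le a,\\ 1+\lambda\,(M_a(r)-1),&q>a.\end{cases}
$$

For $q>a$, this is the value at $q$ of the chord of $M_a$ over $[a,r]$. The next lemma finds one safe lottery that does this well in all layers simultaneously.

**Lemma 4.3.** *For $0<q\le F(t)/3$, there is a $\frac7{11}$-safe lottery $X\le3q$ with mean $q$ and at most two values, such that $\mathbb E\,M_a(X)\ge\widehat M_a(q)$ for every $a\in K$.*

### 4.3 The Greedy Algorithm

We use one algorithm in two settings.

- **Regular setting.** Here $F$ is regular, $\beta=\beta_{\rm reg}$, and $\mathcal A$ consists of the deterministic lotteries.
- **General setting.** Here $\beta=1/3$, and $\mathcal A$ consists of the $\frac7{11}$-safe lotteries $X$ that take at most two values and satisfy $X\le3\,\mathbb EX$.

> **Algorithm 1: Greedy Lottery**
>
> *Input:* the seller's prior $F$ and a buyer report $b\ge0$.
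>
> *Output:* a lottery $X_b\in\mathcal A$ of smallest mean among those satisfying (G).

**Lemma 4.4.** *In both settings the minimum is attained, and $X_b$ can be chosen Borel in $b$. Moreover, $x_B(b)\le\beta F(b)$, and $x_B$ is nondecreasing.*

Only (B) remains to be proved. The next lemma limits how long $x_B$ can stay above a given level.

**Lemma 4.5.** *Let $X\in\mathcal A$ have mean $q$. If $b<t$ and $x_B(b)>q$, then for some $Q>q/\beta$,*

$$
\frac{t-b}{P}<\frac{\beta M(Q)-\mathbb E\,M(X)}{\beta Q-q}.
$$

*Proof.* Take $Q=F(b)$. Lemma 4.4 gives $X\le q/\beta<Q\le F(t)$. By the minimality of $x_B(b)$, we have $\mathbb EG_b(X)<\beta G_b(Q)$. Substitute (1) and rearrange. ∎

The right side is linear in $M$, so it can be bounded layer by layer.

## 5 Lower Bounds: $\beta_{\rm reg}$ and $1/3$ are Achievable

Proofs omitted from this section are in Appendix C.

### 5.1 The Regular Case

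Let $\Phi(u)=u$ for $u\le1$, and $\Phi(u)=1+\ln u$ for $u>1$. This is the function $M_1$ of the layer $\min\{u,1\}$. For $q\ge0$, let $y_\beta(q)$ be the smallest $y\in(0,1]$ with

$$
\Phi(q)-qy\ge\beta\ln(1/y).\tag{3}
$$

**Lemma 5.1.** *The function $y_\beta$ is well defined and nonincreasing, and*

$$
\frac{\beta\Phi(Q)-\Phi(q)}{\beta Q-q}\le y_\beta(q)\qquad\text{for all }Q>q/\beta.
$$

*Moreover,*

$$
\int_0^1y_\beta(q)\,dq=\int_0^1\min\Bigl\{1,\frac{\beta\ln(1/y)}{1-y}\Bigr\}dy,\qquad\int_0^\infty y_\beta(q)\,dq=R(\beta).
$$

*The function $R$ is continuous and strictly increasing.*

**Theorem 5.2 (Regular sellers).** *Every regular $F_S$ has an SBB one-prior mechanism with guarantee $\beta_{\rm reg}$.*

*Proof.* Run Algorithm 1 in the regular setting. Fix $b$ and put $q_0=x_B(b)<1$. If $q_0=0$, then (B) is trivial.

Otherwise let $t$ be a subgradient of $u\,c(u)$ at $q_0$. Then $q_0$ maximizes $\pi_t$, so $X_b$ is $1$-safe with witness $t$. If $\pi^*(t)=0$, then $x_B$ vanishes on $[0,t)$ and Lemma 4.1 applies. So assume $P=\pi^*(t)>0$.

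The curve $m$ is concave on $[0,q_0]$ and attains its maximum at $q_0$. Hence $m=\bar m$ on $[0,q_0]$. By Lemma 4.2,

$$
M(u)\le\int\Phi(u/a)\,d\nu(a),\qquad\text{with equality for }u\le q_0 .
$$

For $q<q_0$, Lemmas 4.5 and 5.1 now give

$$
\bigl|\{b'\in[0,t):x_B(b')>q\}\bigr|\le P\int\frac{y_\beta(q/a)}{a}\,d\nu(a).
$$

Integrating over $q\in(0,q_0)$ yields

$$
\int_0^t\min\{x_B(b'),q_0\}\,db'\le P\,R(\beta_{\rm reg})=\pi^*(t).
$$

Lemma 4.1 gives (B), and Proposition 3.1 gives the mechanism. ∎

### 5.2 The General Case

For a layer, put

$$
\hat y_a(q)=\sup_{Q>3q}\frac{\bigl(M_a(Q)/3-\widehat M_a(q)\bigr)_+}{Q/3-q}.
$$

**Proposition 5.3 (Rent of a layer).** *Every layer satisfies $\int_0^\infty\hat y_a(q)\,dq<7/11$.*

The range $q\le a$ is covered by Lemma 5.1 and contributes less than $0.532$. Beyond it, the base already supplies a fixed amount of surplus, so the posted prices can lag well behind the buyer's value. We use this lag to charge the remaining rent to a fixed measure of mass less than $0.1$.

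**Theorem 5.4 (Arbitrary sellers).** *Every $F_S$ has an SBB one-prior mechanism with guarantee $1/3$.*

*Proof.* Run Algorithm 1 in the general setting. By Lemma 4.1 and Proposition 3.1, it suffices to show that $U(t)\le\frac7{11}\pi^*(t)$ for all $t\ge0$. If $\pi^*(t)=0$, both sides vanish.

Let $P=\pi^*(t)>0$. If $x_B(b)>q>0$ for some $b<t$, then $q<F(t)/3$ by Lemma 4.4. Apply Lemma 4.5 to the lottery of Lemma 4.3, and use $M=\int M_a\,d\nu$. This gives

$$
\bigl|\{b\in[0,t):x_B(b)>q\}\bigr|\le P\int\hat y_a(q)\,d\nu(a).
$$

The integral of the left side over $q>0$ is $U(t)$. Proposition 5.3 finishes the proof. ∎

### 5.3 Matching Markets

A matching market has finitely many unit-demand buyers and unit-supply sellers, each with one value in $[0,1]$, and a downward-closed family of feasible matchings. The first best maximizes the total surplus over this family.

**Theorem 5.5.** *Suppose the sellers' values are independent with known priors. Let $\beta=\beta_{\rm reg}$ if all these priors are regular, and $\beta=1/3$ otherwise. There is an SBB mechanism, depending on no buyer prior, that is BIC and IR and has $\mathrm{GFT}\ge\beta\,\mathrm{FB}$ for every joint distribution of buyer values independent of the sellers.*

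## 6 Upper Bounds: Two Examples

For $0<\eta\le\delta<1$, define a seller prior $F_{\eta,\delta}$ through its quantile function:

$$
\pi_1(u)=u\,(1-c(u))=\begin{cases}\min\{u,\eta\},&u\le\eta/\delta,\\ \eta\delta,&\eta/\delta<u\le1.\end{cases}
$$

Thus $F_{\eta,\delta}(s)=\eta/(1-s)$ on $[0,1-\delta]$. This first piece forces a large rent. Put

$$
R_\delta(\beta)=\int_0^\infty(y_\beta(q)-\delta)_+\,dq,
$$

which increases to $R(\beta)$ as $\delta\downarrow0$.

**Lemma 6.1.** *If (G) holds for $F_{\eta,\delta}$ at every $b\in[0,1]$, then $U(1)\ge\eta R_\delta(\beta)$.*

*Proof.* Let $b=1-y$ with $y\in[\delta,1]$, and put $q=x_B(b)/\eta$. Jensen's inequality and the bound $\pi_1(u)\le\min\{u,\eta\}$ give

$$
\beta\eta\ln(1/y)=\beta W(b)\le G_b(\eta q)\le\eta\,(\Phi(q)-qy).
$$

So $y_\beta(q)\le y$. Since $y_\beta$ is nonincreasing, $q\ge|\{q':y_\beta(q')>y\}|$. Integrate over $y\in[\delta,1]$. ∎

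**Theorem 6.2.** *For every $\beta>\beta_{\rm reg}$, some regular $F_S$ has no one-prior mechanism with guarantee $\beta$. For every $\beta>\bar\beta$, some $F_S$ has none.*

*Proof.* We may assume $\beta<1$. By Proposition 3.1, such a mechanism would satisfy (G) and (B).

First take $\eta=\delta$. Then $u\,c(u)=(u-\eta)_+$, so the prior is regular. Since $\pi_1\le\eta$, Lemma 6.1 and (B) at $b=1$ give $R_\delta(\beta)\le1$. If $\beta>\beta_{\rm reg}$, this fails for small $\delta$.

Now take $\eta<\delta$. At $b=1$, the two pieces of the prior carry the surpluses

$$
W_1=\eta\,(1+\ln(1/\delta)),\qquad W_2=\eta\delta\ln(\delta/\eta).
$$

Let $p=\Pr[X_1>\eta/\delta]$. Constraint (G) gives $W_1+pW_2\ge\beta W_2$. Constraint (B) gives $U(1)\le\eta(1-p)+\eta\delta$. Therefore

$$
R_\delta(\beta)\le1-\beta+\delta+\frac{1+\ln(1/\delta)}{\delta\ln(\delta/\eta)}.
$$

If $\beta>\bar\beta$, then $R(\beta)>1-\beta$. The inequality then fails once we choose $\delta$ small and afterwards $\eta$ small. ∎

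**Why the two constants differ.** In both examples, the highest buyer is owed about $R(\beta)$ times her optimal profit. In the second, almost all the surplus lies at prices that yield almost no profit. The mechanism must post those prices with probability about $\beta$, which leaves only probability $1-\beta$ to finance the rent.

## A Omitted Proofs in Section 3

**Proof of Proposition 3.1.** *Necessity.* Fix $b$ and let $F_B$ be the point mass at $b$. By the envelope characterization [Mye81], the seller's BIC and IR constraints imply that $x(\cdot,b)$ is nonincreasing and

$$
p_S(s,b)\ge s\,x(s,b)+\int_s^1x(s',b)\,ds'.
$$

For $\xi$ uniform on $[0,1]$, the set $I_\xi=\{s:x(s,b)>\xi\}$ is an initial interval. Let $p_\xi$ be its right endpoint (zero if it is empty), and let $X_b$ be its mass under $F$. The gains from trade are then $\mathbb E G_b(X_b)$, which gives (G).

The right side of the display equals $\mathbb E_\xi[p_\xi\mathbf 1\{s\in I_\xi\}]$, and $p_\xi\ge c(X_b)$. So the seller receives at least $\mathbb E[X_b\,c(X_b)]$ in expectation.

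The buyer's constraints imply that $x_B$ is nondecreasing and that she pays at most $b\,x_B(b)-U(b)$ in expectation. Budget balance now gives (B).

*Sufficiency.* On the report $b$, draw $X_b$ and post it. The buyer pays the posted price if trade occurs. She also pays the seller the fee $\mathbb E\pi_b(X_b)-U(b)\ge0$, whether or not trade occurs. The mechanism is SBB.

Neither the price nor the fee depends on the seller's report. Hence truth-telling is dominant and individually rational for the seller.

A buyer with value $b$ who reports $b'$ obtains $U(b')+(b-b')x_B(b')$. Since $U$ is convex, this is maximized at $b'=b$, where it equals $U(b)\ge0$. Averaging (G) over $F_B$ gives the guarantee. ∎

## B Omitted Proofs in Section 4

**Proof of Lemma 4.2.** The function $\bar m$ is concave, satisfies $\bar m(u)\le ut/P$, and equals $1$ on $[1,\infty)$. So $\nu(da)=-a\,\bar m''(da)$ is a probability measure that gives the first formula.

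Since $m$ is upper semicontinuous, $(0,\infty)\setminus K$ is open, and $\bar m$ is affine on each of its components. Hence $\nu$ is carried by $K$.

On a component $(a_1,a_2)$, where $a_2$ may be infinite, we have

$$
\bar m(u)=A+Bu,\qquad A=\nu((0,a_1]),\qquad B=\int_{[a_2,\infty)}\frac{d\nu(a)}a .
$$

On this component, $Bu\le m(u)<A+Bu$. The first inequality is trivial if $a_2=\infty$, and otherwise follows from $m(u)/u\ge m(a_2)/a_2\ge B$. In particular $A>0$ and $a_1>0$.

Define $n(u)=(m(u)-Bu)/A$ on each component, and $n=1$ on $K$. Then $0\le n\le1$. The ratio $n(u)/u$ is nonincreasing on the closure of each component and equals $1/u$ on $K$. It is therefore nonincreasing everywhere.

The function $n$ is left-continuous inside each component because $m$ is. It is left-continuous at $a\in K$ because $u/a\le n(u)\le1$ for $u<a$.

For $a\in K$, set $m_a(u)=u/a$ for $u\le a$ and $m_a(u)=n(u)$ for $u>a$. These are layers. Their $\nu$-average equals $\bar m=m$ on $K$, and equals $An(u)+Bu=m(u)$ on each component. ∎

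**Proof of Lemma 4.3.** Let $A+Bu$ be a supporting line of $\bar m$ at $q$, and put $t'=t-PB\ge0$. For all $u\in[0,1]$,

$$
\pi_{t'}(u)\le P\,(m(u)-Bu)\le PA,
$$

and the first inequality is an equality when $u\le F(t)$. In particular $\pi^*(t')\le PA$.

If $q\in K$, take $X=q$. It is $1$-safe with witness $t'$, and $M_a(q)\ge\widehat M_a(q)$ by concavity.

Otherwise $q$ lies in a component $(a_1,a_2)$. Let $r=r_{a_1}(q)$. Then $r<3q\le F(t)$. Also $r\le a_2$, because $n(a_2)=1$ when $a_2$ is finite.

Let $X=r$ with probability $\lambda=(q-a_1)/(r-a_1)$, and $X=a_1$ otherwise. Its mean is $q$, and

$$
\mathbb E\,\pi_{t'}(X)=PA\,\bigl(1-\lambda(1-n(r))\bigr)\ge\tfrac7{11}\,\pi^*(t').
$$

It remains to compare with each layer. If $a\ge a_2$, then $M_a$ is linear on the range of $X$, so $\mathbb EM_a(X)=q/a$.

If $a\le a_1$, then $\frac{q-a}{u-a}\ge\frac{q-a_1}{u-a_1}$ for $u\ge q$, and both layers equal $n$ there. Hence $r_a(q)\ge r$, and $X$ takes its values in $[a,r_a(q)]$. The concave function $M_a$ lies above its chord on that interval, so $\mathbb EM_a(X)\ge\widehat M_a(q)$. ∎

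**Proof of Lemma 4.4.** If $W(b)=0$, the zero lottery satisfies (G), and it is safe with witness $0$.

Otherwise $\pi^*(b)>0$, and $\mathcal A$ contains a lottery on $[0,F(b)]$ with mean $\beta F(b)$. In the general setting this follows from Lemma 4.3 with $t=b$. Since $G_b$ is concave and $G_b(0)=0$, that lottery satisfies (G).

We may therefore restrict attention to means at most $\beta F(b)$. In the general setting, a witness then satisfies $t/3\ge\frac7{11}(t-1)$, so $t\le3$. Describe a lottery by its two values, their weights and a witness. By upper semicontinuity, the feasible descriptions form a nonempty compact set whose graph in $b$ is closed. Minimizing the mean and breaking ties lexicographically gives a Borel choice. The same argument applies in the regular setting, with a single parameter.

Finally, suppose $b<b'$ and $q:=x_B(b')<x_B(b)$. Then $q<\beta F(b)$, so

$$
\mathbb EG_b(X_{b'})-\beta W(b)=\mathbb EG_{b'}(X_{b'})-\beta W(b')+\int_b^{b'}(\beta F(s)-q)\,ds\ge0 .
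$$

This contradicts the minimality of $x_B(b)$. ∎

## C Omitted Proofs in Section 5

**Proof of Lemma 5.1.** The function $\beta\ln(1/y)+qy$ decreases from $+\infty$ on $(0,\min\{1,\beta/q\}]$. At the right endpoint it equals $\beta\Phi(q/\beta)$, which is at most $\Phi(q)$ by concavity. So $y_\beta(q)$ is the unique point of this interval where (3) is an equality.

For $y\in(0,1]$ we have $\max_Q(\Phi(Q)-Qy)=\ln(1/y)$. At $y=y_\beta(q)$ this gives $\beta(\Phi(Q)-Qy)\le\Phi(q)-qy$, which is the claimed inequality.

For $q\le\beta$ we have $y_\beta(q)=1$. For $\beta<q\le1$, the root satisfies $q=\beta\ln(1/y)/(1-y)$ and falls from $1$ to $\rho$. Hence

$$
\int_0^1y_\beta(q)\,dq=\int_0^1\min\Bigl\{1,\frac{\beta\ln(1/y)}{1-y}\Bigr\}dy=\rho+\beta\int_\rho^1\frac{\ln(1/y)}{1-y}\,dy.
$$

For $q>1$, put $z=q\,y_\beta(q)\le\beta$. Then $(1-\beta)\ln q=\beta\ln(1/z)+z-1$, so $z$ falls from $\rho$ to $0$. Therefore

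$$
\int_1^\infty y_\beta(q)\,dq=\int z\,d\ln q=\int_0^\rho\frac{\beta-z}{1-\beta}\,dz .
$$

The two integrals sum to $R(\beta)$. Since $\rho$ increases continuously with $\beta$, both are continuous and strictly increasing in $\beta$. ∎

**Proof of Proposition 5.3.** The integral is unchanged by rescaling $u$, so take $a=1$ and drop the subscript.

**Step 1: the range $q\le1$.** Here $\widehat M(q)=\Phi(q)$, and $M\le\Phi$ everywhere. So $\hat y(q)\le y_{1/3}(q)$. Splitting the integral of Lemma 5.1 at $y=e^{-3}$ gives

$$
\int_0^1\hat y(q)\,dq\le e^{-3}+\frac13\Bigl(\frac{\pi^2}6-\int_0^{e^{-3}}\ln\frac1y\,dy\Bigr)=\frac{\pi^2}{18}-\frac{e^{-3}}3<0.532 .
$$

Since $7/11>0.636$, it suffices to show that $\int_1^\infty\hat y(q)\,dq<0.1$.

**Step 2: the lag.** Put $Y(u)=m(u)/u$. For $y\in(0,1]$, define

$$
\Omega(y)=\int_0^\infty(Y(u)-y)_+\,du=\max_Q\,(M(Q)-Qy).
$$

For $y<1$ we have $1\le|\{u:Y(u)>y\}|\le1/y$. So $\Omega$ is continuous and strictly decreasing, $\Omega(1)=0$, and

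$$
\Omega(y)-\Omega(y')\le\ln(y'/y)\qquad\text{for }y\le y'.\tag{4}
$$

Fix $q>1$ and $0<y<\hat y(q)$. Let $r$ and $\lambda$ be as in (2), so that $\lambda\ge4/11$. Abbreviate $m=m(r)$, and put

$$
z=M(r)-1,\quad \xi=\lambda z,\quad \mu=(q-1)Y(r),\quad v=1+z-m,\quad w=\Omega(y).
$$

Then $\widehat M(q)=1+\xi$. Since $q-1=\lambda(r-1)$ and $Y$ is nonincreasing,

$$
\mu\le\lambda\min\{z,m\}.\tag{5}
$$

Concavity gives $M(Q)\le v+QY(r)$ for all $Q$, and $v\ge0$. Also

$$
\widehat M(q)-qY(r)=(1-\lambda)(1-Y(r))+\lambda v\ge v/3 .
$$

These two facts give $\hat y(q)\le Y(r)$. Hence $y<Y(r)\le1$ and $w>\Omega(Y(r))=v$.

Put $\zeta=me^{v-w}\in(0,1)$. By (4), $qy\le ry\le\zeta$. The assumption $y<\hat y(q)$ implies $1+\xi<qy+w/3$, so

$$
w>3+3\xi-3\zeta .
$$

As $3\xi\ge z$, this gives $w-v>2+m-3\zeta$. Using $me^{-m}\le e^{-1}$, we obtain $\ln\zeta+3(1-\zeta)<0$. The left side is concave in $\zeta$, positive at $0.06$, and zero at $1$. Hence $\zeta<0.06$, and

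$$
w>w^*:=2.82+3\xi .
$$

**Step 3: a fixed charging measure.** Define

$$
h(x)=\begin{cases}0,&x<2.82,\\[2pt] \frac1{50},&2.82\le x\le4.8,\\[2pt] \frac1{50}\bigl(\frac3{x-1.8}\bigr)^2,&x>4.8,\end{cases}
\qquad H(x)=e^xh(x).
$$

The function $H$ is nondecreasing and right-continuous, and

$$
\int e^{-x}\,dH(x)=\int h(x)\,dx=0.0996 .
$$

We claim that

$$
\mu e^v\le H(w^*)-H(v).\tag{6}
$$

*Case $\xi\le0.66$.* Here $v\le1+\frac{11}4\xi<2.82$ and $h(w^*)=\frac1{50}$. So (6) reads $e^{-1.82}\mu e^{z-m-3\xi}\le\frac1{50}$.

If $z\le1$, then $\min\{z,m\}e^{z-m}\le z$, and (5) gives $\mu e^{z-m-3\xi}\le\xi e^{-3\xi}$. If $z>1$, then (5) and $3\lambda>1$ give

$$
\mu e^{z-m-3\xi}\le\lambda\,me^{-m}\,e^{z(1-3\lambda)}\le\lambda e^{-3\lambda}.
$$

Both bounds are at most $1/(3e)$, and $e^{-2.82}/3<\frac1{50}$.

*Case $\xi>0.66$.* Put $k=3-1/\lambda$ and $L=w^*-v=1.82+k\xi+m$. Then

$$
h(w^*)=\frac1{50(\xi+0.34)^2},\qquad \frac{h(v)}{h(w^*)}\le\Bigl(1+\frac L3\Bigr)^2 .
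$$

Let $g(L)=(1+L/3)^2e^{-L}$, which decreases for $L\ge0$. By (5), it suffices to prove

$$
50\,\lambda m\,(\xi+0.34)^2e^{-L}+g(L)\le1.\tag{7}
$$

Suppose first that $\lambda=1$. The first term of (7) is at most

$$
50e^{-2.82}(\xi+0.34)^2e^{-2\xi}\le50e^{-4.14}<0.8 .
$$

Also $L>3$, and $g(3)<0.2$. So (7) holds.

Suppose next that $\lambda<1$, and put $\tau=11m$. By (2), $\tau<7$ and $k=(1+\tau)/4$. Moreover,

$$
\frac{\lambda m}{k^2}=\frac{64\,\tau}{11(11-\tau)(1+\tau)^2}\le\frac7{44},
$$

because $7(11-\tau)(1+\tau)^2-256\tau=(7-\tau)(7\tau^2-14\tau+11)\ge0$. We also have

$$
k(\xi+0.34)=L-1.735-0.065\,m<L-1.7 .
$$

So the first term of (7) is at most $f(L):=8(L-1.7)^2e^{-L}$. This function increases on $[1.7,3.7]$ and decreases afterwards. Three ranges cover all $L\ge1.82$:

| Range of $L$ | Bound on $f(L)+g(L)$ |
|---|---|
| $[1.82,\,2.5]$ | $f(2.5)+g(1.82)<0.421+0.419$ |
| $[2.5,\,3]$ | $f(3)+g(2.5)<0.674+0.276$ |
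| $[3,\,\infty)$ | $f(3.7)+g(3)<0.792+0.200$ |

Each sum is below $1$. This proves (7), and hence (6).

**Step 4: charging.** Define a function of $y\in(0,1]$ alone by

$$
D(y)=\int_{[0,\Omega(y)]}\frac{e^{-x}}{\Omega^{-1}(x)}\,dH(x).
$$

For $x\in(v,w^*]$, inequality (4) gives $\Omega^{-1}(x)\le Y(r)e^{v-x}$. Since $w^*<\Omega(y)$, claim (6) yields

$$
D(y)\ge\frac{e^{-v}\bigl(H(w^*)-H(v)\bigr)}{Y(r)}\ge\frac{\mu}{Y(r)}=q-1 .
$$

Thus every pair with $q>1$ and $0<y<\hat y(q)$ satisfies $y<1$ and $q-1\le D(y)$. The set $\{y\in(0,1]:\Omega(y)\ge x\}$ has length $\Omega^{-1}(x)$ when it is nonempty. Tonelli's theorem therefore gives

$$
\int_1^\infty\hat y(q)\,dq\le\int_0^1D(y)\,dy\le\int e^{-x}\,dH(x)<0.1 .\qquad∎
$$

**Proof of Theorem 5.5.** *Capped sellers.* For $Q\in[0,1]$, restrict a seller's quantiles to $[0,Q]$, and mark the resulting objects with a superscript $Q$. If $Q=0$, use the zero lottery.

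If $Q>0$, the restricted instance is $Q$ times the prior with quantile function $u\mapsto c(Qu)$. That prior is regular when the original is. So Algorithm 1 gives lotteries $X_b^Q$ satisfying (G) and (B), with means $x_B^Q(b)\le\beta Q$ that are nondecreasing in $b$. The selection in Lemma 4.4 is Borel in $(b,Q)$, because the capped optimal profit is continuous in $Q$.

These means are also nondecreasing in $Q$. Suppose instead that $Q<Q'$ and $q:=x_B^{Q'}(b)<x_B^Q(b)$. Then $X_b^{Q'}\le q/\beta<Q$. Lowering the cap from $Q'$ to $Q$ weakly lowers both $W$ and $\pi^*$. So $X_b^{Q'}$ is a candidate for Algorithm 1 under the cap $Q$, which contradicts minimality.

*The allocation.* Break ties in the first-best matching by minimum cardinality and then by a fixed order. A selected edge $(i,j)$ then has positive surplus, and it remains selected when $b_i$ rises or $s_j$ falls [BLWZ26, Section 2.3 and Lemma 4.1].

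Fix an edge $e=(i,j)$ and the reports of all other traders. The values $s_j$ for which $e$ is selected form an initial interval. Its mass $Q(b_i)$ is nondecreasing in $b_i$. On the edge $e$, post to seller $j$ a quantile drawn from $X_{b_i}^{Q(b_i)}$.

A report outside the initial interval has rank at least $Q(b_i)$ and does not trade on $e$. Hence the trades form a subset of the first-best matching, which is feasible.

The first-best surplus on $e$, averaged over $s_j$, is $W^{Q(b_i)}(b_i)$. Summing (G) over the edges and averaging over the other sellers proves the guarantee at every vector of buyer values.

*The payments.* Averaged over $s_j$, buyer $i$ trades on $e$ with probability $x_B^{Q(b_i)}(b_i)$, which is nondecreasing in $b_i$. By monotonicity in the cap and (B),

$$
\mathbb E\,\pi_{b_i}\bigl(X_{b_i}^{Q(b_i)}\bigr)-\int_0^{b_i}x_B^{Q(b')}(b')\,db'\ge0 .
$$

Sum this quantity over the edges at $i$, and average over the priors of the remaining sellers. The result is a nonnegative fee that depends only on the buyers' reports. Buyer $i$ pays the posted price to her partner, if she has one, and pays the fee to a fixed seller. The mechanism is SBB.

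As in Proposition 3.1, truth-telling is optimal and individually rational for buyer $i$ in expectation over the sellers, whatever the other buyers report. No price offered to a seller depends on that seller's report. By reporting truthfully, the seller accepts every profitable offer and no unprofitable one. Truth-telling is therefore dominant and individually rational for the sellers. ∎
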